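\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,tabularx}
\usepackage[numbers]{natbib}
\usepackage{hyperref}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\e}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}

\title{On an Elementary Convergence Proof for\\ Sketched Byzantine-Robust Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Random sketches let the workers of a distributed method send short messages
that a server can still compare with a trusted gradient. Shestakov, Aletov and
Beznosikov proved that one such method, \texttt{Grad-BANT}, converges with high
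probability under Byzantine attacks. Their proof relies on operator-norm bounds
for random matrices, on weighted chi-square concentration and on the
Hanson--Wright inequality. We give a short, self-contained proof that needs none
of these tools. For a Gaussian sketch, the squared norm of a decompressed
gradient is, up to scale, a product of two chi-square variables, and random signs
can only lower its moments. Markov's inequality then bounds these norms for all
honest workers together. The theorem is recovered in full, with explicit
constants and a better dependence on the fraction of honest workers.
\end{abstract}

\section{Introduction}

In distributed learning, a server and $M$ workers cooperate to solve
\begin{equation}\label{eq:problem}
\min_{x\in\RR^n}\Big\{f(x)=\frac1G\sum_{i\in\cG}f_i(x)\Big\}.
\end{equation}
Here $\cG$ is a fixed but unknown set of $G\ge1$ honest workers, and worker $i$
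holds the loss $f_i$. The other workers are Byzantine and may send anything.

A server that owns a trusted loss $f_0$ can defend itself by scoring each message
against $f_0$ \citep{xie2019,cao2021,molodtsov2025}. Shestakov, Aletov and
Beznosikov \citep{sab2026} combined this defense with Johnson--Lindenstrauss (JL)
compression \citep{jl1984}. In their method, \texttt{Grad-BANT}, a gradient $g_i$
is sent as $Sg_i$, where $S$ is a random $k\times n$ matrix, and the server lifts
it to $S^\top Sg_i$. Their main theorem is a high-probability convergence bound
for nonconvex problems. We know of no proof of it other than theirs.

The hard step is to bound the total squared norm of the lifted honest gradients,
which has degree four in $S$. The proof in \citep{sab2026} starts from
\begin{equation}\label{eq:split}
\sum_{i\in\cG}\|S^\top Sg_i\|^2\le\|S\|^2\sum_{i\in\cG}\|Sg_i\|^2
\end{equation}
and bounds each factor, once for Gaussian and once for Rademacher matrices. This
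takes four concentration results, three of which are quoted from the literature
(see \citep{vershynin}). Pairing a JL estimate with a bound on $\|S\|$ is also
common in the analysis of random subspace methods \citep{cartis2022,miyaishi2024}.

However, $\|S\|$ is a supremum over all directions, whereas the gradients are
fixed before $S$ is drawn. This makes the left side of \eqref{eq:split} easier to
study than the right side. For a Gaussian sketch and a fixed unit vector $v$,
\begin{equation}\label{eq:product}
k^2\|S^\top Sv\|^2=XY,\qquad X\sim\chi^2_k,\quad Y\sim\chi^2_{n+k-1},
\end{equation}
and the Cauchy--Schwarz inequality bounds every moment of this product. A moment
bound passes to Rademacher matrices monomial by monomial, and to the sum over
workers by convexity.

The individual ingredients are classical. Identity \eqref{eq:product} is implicit
in the first step of the bidiagonal reduction of a Gaussian matrix
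\citep{silverstein1985}. Comparing the moments of signs with those of Gaussians
is a standard way to prove Khintchine's inequality, and Achlioptas used it to
prove the JL lemma for sign matrices \citep{achlioptas2003}. We apply it to
$\|S^\top Sv\|$ rather than to $\|Sv\|$. The deterministic outline (descent of
$f_0$, completing a square, telescoping) is that of \citep{sab2026}, with one
estimate sharpened.

\textbf{Our contributions.} We
\begin{itemize}
\item Replace \eqref{eq:split} and the four results behind it by one moment
computation that covers both kinds of sketch;
\item Prove the main theorem of \citep{sab2026} from the moments of the
chi-square distribution and elementary inequalities, without quoting any
concentration theorem, including the JL lemma;
\item Obtain, at no extra cost, explicit constants and the factor $\sqrt{M/G}$
in place of $M/G$.
\end{itemize}

\section{Algorithm and Guarantee}

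\subsection{Notation}

Vector norms are Euclidean, logarithms are natural, and $[s]_0=\max\{s,0\}$. All
losses are differentiable.

\begin{assumption}[Smoothness]\label{as:smooth}
The gradient of $f_0$ is $L$-Lipschitz with $L>0$, and
$f_0^{\inf}=\inf_x f_0(x)$ is finite.
\end{assumption}

\subsection{JL Transforms}

\begin{definition}[JL matrix]\label{def:jl}
A JL matrix is $S=A/\sqrt k\in\RR^{k\times n}$, where the entries of $A$ are
independent and are either all $\mathcal N(0,1)$ (Gaussian) or all uniform on
$\{-1,1\}$ (Rademacher).
\end{definition}

We need two one-sided estimates, both proved in Appendix~\ref{app:jl}. The first
is well known; see, for example, \citep{kaban2015}.

\begin{lemma}[Inner products]\label{lem:inner}
For a JL matrix $S$, fixed $u,v\in\RR^n$ and $\e\in(0,1)$,
\[
\PP\big[\ip{Su}{Sv}<\ip uv-\e\|u\|\|v\|\big]\le e^{-\e^2k/16}.
\]
\end{lemma}

The second takes the place of \eqref{eq:split}.

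\begin{lemma}[Lifted norms]\label{lem:lift}
For a JL matrix $S$ with $k\ge4$, fixed $v_1,\dots,v_N\in\RR^n$ and $\e\in(0,1)$,
\[
\PP\Big[\sum_{i=1}^N\|S^\top Sv_i\|^2>(1+\e)\Big(1+\frac nk\Big)
\sum_{i=1}^N\|v_i\|^2\Big]\le3e^{-\e^2k/64}.
\]
\end{lemma}

\subsection{\texttt{Grad-BANT}}

We recall the method of \citep{sab2026}, whose weight update follows
\citep{molodtsov2025}. It takes a point $x^0$, a stepsize $\gamma>0$ and a
momentum $\beta\in(0,1]$, and starts from the weights $\omega_i^{-1}=1/M$. Round
$t=0,\dots,T-1$ has four steps.
\begin{enumerate}
\item A JL matrix $S_t$ is drawn independently of the history, which includes
$x^t$. Each honest worker sends $y_i^t=S_t\nabla f_i(x^t)$. Each Byzantine worker
sends an arbitrary measurable $y_i^t\in\RR^k$, which may depend on $S_t$ and on
the honest messages.
\item The server computes the lifts $u_i^t=S_t^\top y_i^t$ and the scores
$\theta_i^t=\ip{S_t\nabla f_0(x^t)}{y_i^t}-\frac{L\gamma}{2}\|u_i^t\|^2$.
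\item It sets $\omega_i^t=(1-\beta)\omega_i^{t-1}
+\beta\,[\theta_i^t]_0\big/\sum_{j=1}^M[\theta_j^t]_0$, where the ratio is read
as $1/M$ if no score is positive.
\item It moves to
$x^{t+1}=x^t-\gamma\sum_{i=1}^M\omega_i^t\,\mathbb I_{[\theta_i^t>0]}\,u_i^t$.
\end{enumerate}

Like Assumption~\ref{as:smooth}, the remaining two assumptions are those of
\citep{sab2026}.

\begin{assumption}[Data similarity]\label{as:sim}
For some $\delta_1,\delta_2\ge0$ and all $x\in\RR^n$,
\[
\frac1G\sum_{i\in\cG}\|\nabla f_i(x)-\nabla f(x)\|^2
\le\delta_1+\delta_2\|\nabla f(x)\|^2.
\]
\end{assumption}

\begin{assumption}[Reference accuracy]\label{as:ref}
For some $\eta_0\ge0$, $\eta_1\in[0,1)$ and all $x\in\RR^n$,
\[
\|\nabla f_0(x)-\nabla f(x)\|^2\le\eta_0+\eta_1\|\nabla f(x)\|^2.
\]
\end{assumption}

\begin{theorem}\label{th:main}
Under Assumptions~\ref{as:smooth}--\ref{as:ref}, fix an integer $T\ge1$, a
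momentum $\beta\in(0,1]$, and $\e,\delta\in(0,1)$ with $d=1-\eta_1-\e^2>0$. Write
$\Delta_0=f_0(x^0)-f_0^{\inf}$, and take any
\[
k\ge\frac{64}{\e^2}\log\frac{4T}{\delta},\qquad
\rho\ge1+\frac nk,\qquad
0<\gamma\le\frac{d}{2L\rho(1+\e)(1+\delta_2)}.
\]
With probability at least $1-\delta$, the iterates of \texttt{Grad-BANT} with
Gaussian or Rademacher JL matrices satisfy
\begin{equation}\label{eq:main}
\frac1T\sum_{t=0}^{T-1}\|\nabla f(x^t)\|^2
\le\sqrt{\frac MG}\,\frac{4\Delta_0}{\gamma\beta dT}
+\frac{2\eta_0}{d}+\frac{2L\gamma\rho(1+\e)\delta_1}{d}.
\end{equation}
\end{theorem}

Appendix~\ref{app:byz} contains the proof. The theorem of
\citep[Section~2.3]{sab2026} asserts \eqref{eq:main} with the larger factor $M/G$
in place of $\sqrt{M/G}$, for $k\ge C\e^{-2}\log(8T/\delta)$ with a sufficiently
large universal $C$, and for
\begin{equation}\label{eq:oldrho}
\rho=\Big(1+c\sqrt{n/k}+c\sqrt{\log(8T/\delta)/k}\Big)^2.
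\end{equation}
There, $c$ is a universal constant such that
$\|S\|\le1+c\sqrt{n/k}+c\sqrt{\log(2/\delta)/k}$ with probability at least
$1-\delta$, for all $n,k,\delta$. Every such constant is at least $1$, because
for $k=1$ the law of large numbers gives $\|S\|/\sqrt n\to1$ in probability.
Hence \eqref{eq:oldrho} is at least $1+n/k$. Theorem~\ref{th:main} therefore
contains the original theorem, with $C=64$ and for every admissible $c$.
Table~\ref{tab:compare} compares the two proofs.

\begin{table}[h]
\centering\small
\caption{Probabilistic steps in the two proofs.}\label{tab:compare}
\begin{tabularx}{\linewidth}{lXX}
\toprule
Quantity & Proof in \citep{sab2026} & This proof\\
\midrule
$\|S\|$ & Quoted operator-norm theorems, one for Gaussian matrices and one for
subgaussian rows & Not needed\\
\addlinespace
$\sum_i\|Sg_i\|^2$ & Singular value decomposition and weighted chi-square
concentration (Gaussian); quoted Hanson--Wright inequality (Rademacher)
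& Not needed\\
\addlinespace
$\sum_i\|S^\top Sg_i\|^2$ & Product of the two bounds above
& Moments of \eqref{eq:product}\\
\addlinespace
$\ip{Su}{Sv}$ & Second row and polarization & A geometric series\\
\bottomrule
\end{tabularx}
\end{table}

\section{Conclusion}

The high-probability guarantee for \texttt{Grad-BANT} requires no information
about the spectrum of the sketch. The moments of a single lifted vector and an
inner-product estimate suffice. They also show that the stepsize can be set using
$1+n/k$, which is within $1/k$ of the second moment that governs the expectation
analysis in \citep{sab2026}. Like the original theorem, our result concerns dense
Gaussian and Rademacher matrices. We make no claim about structured sketches.

\appendix

\section{Technical Statements}\label{app:tech}

For an integer $q\ge1$, the $q$th moment of a chi-square variable is
\begin{equation}\label{eq:chi}
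\EE(\chi_m^2)^q=m(m+2)\cdots(m+2q-2)\le(m+q)^q,
\end{equation}
where the bound is the inequality of arithmetic and geometric means. The next
lemma lets us use Gaussian entries in every moment computation.

\begin{lemma}[Signs versus Gaussians]\label{lem:compare}
Let $A$ be as in Definition~\ref{def:jl}, and let $a$ be one of its rows. For
$v\in\RR^n$ and an integer $p\ge1$, each of $\EE\ip av^{2p}$ and
$\EE\|A^\top Av\|^{2p}$ is at most its value for Gaussian entries.
\end{lemma}

\begin{proof}
Changing the signs of $v_j$ and of the $j$th column of $A$ together preserves
$\ip av$, $\|A^\top Av\|$ and the law of $A$. So we may assume that all
$v_j\ge0$. Then $\ip av^{2p}$ and $\|A^\top Av\|^{2p}$ are polynomials in the
entries of $A$ with nonnegative coefficients. A monomial with an odd exponent has
mean $0$ under both laws. Any other monomial has mean $1$ for signs and mean at
least $1$ for Gaussians.
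\end{proof}

\section{JL Statements}\label{app:jl}

\subsection{Inner products}

\begin{proof}[Proof of Lemma~\ref{lem:inner}]
This is the usual Bernstein expansion. We may assume $\|u\|=\|v\|=1$. Then
$k\ip{Su}{Sv}$ is a sum of $k$ independent copies of $Z=\ip au\ip av$, and
$\EE Z=\ip uv$. By Cauchy--Schwarz and Lemma~\ref{lem:compare},
\[
\EE|Z|^q\le\EE(\chi_1^2)^q=1\cdot3\cdots(2q-1)\le2^{q-1}q!.
\]
Expanding the exponential with $\lambda=\e/8\le1/4$ gives
\[
\EE e^{-\lambda Z}\le1-\lambda\ip uv+\sum_{q\ge2}2^{q-1}\lambda^q
\le1-\lambda\ip uv+4\lambda^2\le e^{-\lambda\ip uv+4\lambda^2}.
\]
By Markov's inequality, the probability in question is at most
\[
e^{\lambda k(\ip uv-\e)}\big(\EE e^{-\lambda Z}\big)^k
\le e^{k(4\lambda^2-\lambda\e)}=e^{-\e^2k/16}.\qedhere
\]
\end{proof}

\subsection{Lifted norms}

\begin{proof}[Proof of Lemma~\ref{lem:lift}]
We first show that, for every unit vector $v$ and integer $p\ge1$,
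\begin{equation}\label{eq:moment}
\EE\bigg(\frac{\|S^\top Sv\|^2}{1+n/k}\bigg)^p\le e^{4p^2/k}.
\end{equation}
By Lemma~\ref{lem:compare} we may take $A$ Gaussian, and then $v=e_1$ by
rotational invariance. If $b_1,\dots,b_n\in\RR^k$ are the columns of $A$, then
\[
\|A^\top Ae_1\|^2=\sum_{j=1}^n\ip{b_j}{b_1}^2=XY,\qquad
X=\|b_1\|^2,\quad
Y=\|b_1\|^2+\sum_{j=2}^n\Big\langle b_j,\frac{b_1}{\|b_1\|}\Big\rangle^2.
\]
Given $b_1$, the $n-1$ inner products in $Y$ are independent standard Gaussians.
Thus $X\sim\chi_k^2$ and $Y\sim\chi_{n+k-1}^2$, which is \eqref{eq:product}. By
Cauchy--Schwarz and \eqref{eq:chi},
\[
\EE\bigg(\frac{XY}{k(n+k)}\bigg)^p
\le\frac{\sqrt{\EE X^{2p}\,\EE Y^{2p}}}{k^p(n+k)^p}
\le\Big(1+\frac{2p}{k}\Big)^p\Big(1+\frac{2p}{n+k}\Big)^p\le e^{4p^2/k}.
\]
This proves \eqref{eq:moment}.

Now discard the zero vectors among the $v_i$; if none remain, the claim is
trivial. The ratio
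\[
R=\frac{\sum_i\|S^\top Sv_i\|^2}{(1+n/k)\sum_i\|v_i\|^2}
\]
is a convex combination, with fixed weights, of the ratios in \eqref{eq:moment}
for $v=v_i/\|v_i\|$. Convexity of $s\mapsto s^p$ therefore gives
$\EE R^p\le e^{4p^2/k}$. Take $p=\lceil\e k/16\rceil$. By Markov's inequality,
$1+\e\ge e^{\e/2}$ and $k\ge4$,
\[
\PP[R>1+\e]\le\exp\Big(\frac{4p^2}{k}-\frac{\e p}{2}\Big)
=\exp\Big(\frac4k\Big(p-\frac{\e k}{16}\Big)^2-\frac{\e^2k}{64}\Big)
\le3e^{-\e^2k/64}.\qedhere
\]
\end{proof}

\section{Byzantine-robust Analysis}\label{app:byz}

Within round $t$, we write $g_0=\nabla f_0(x^t)$, $g=\nabla f(x^t)$ and
$g_i=\nabla f_i(x^t)$ for $i\in\cG$. Since $g$ is the mean of the honest
gradients, the mean honest score is
\begin{equation}\label{eq:score}
\bar\theta^t=\frac1G\sum_{i\in\cG}\theta_i^t
=\ip{S_tg_0}{S_tg}-\frac{L\gamma}{2G}\sum_{i\in\cG}\|S_t^\top S_tg_i\|^2.
\end{equation}
The following is the descent lemma of \citep{sab2026}, with $\sqrt{G/M}$ in place
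of $G/M$.

\begin{lemma}[Descent]\label{lem:descent}
Under Assumption~\ref{as:smooth}, for every sketch and all Byzantine messages,
\[
f_0(x^t)-f_0(x^{t+1})\ge\gamma\beta\sqrt{G/M}\;\bar\theta^t.
\]
\end{lemma}

\begin{proof}
Let $z\in\RR^M$ have entries $z_i=[\theta_i^t]_0$. The function
$\varphi(u)=\ip{g_0}{u}-\frac{L\gamma}{2}\|u\|^2$ is concave, and
$\varphi(\mathbb I_{[\theta_i^t>0]}u_i^t)=z_i$. By induction, the weights
$\omega_i^t$ are nonnegative and sum to one. Smoothness and Jensen's inequality
give
\[
f_0(x^t)-f_0(x^{t+1})
\ge\gamma\,\varphi\Big(\sum_{i=1}^M\omega_i^t\,\mathbb I_{[\theta_i^t>0]}u_i^t\Big)
\ge\gamma\sum_{i=1}^M\omega_i^tz_i.
\]
If $z=0$, then $\bar\theta^t\le0$ and we are done. Otherwise
$\omega_i^t\ge\beta z_i/\sum_jz_j$, and two uses of Cauchy--Schwarz give
\[
\sum_{i=1}^M\omega_i^tz_i\ge\frac{\beta\|z\|^2}{\sum_jz_j}
\ge\frac{\beta\|z\|}{\sqrt M}
\ge\frac{\beta}{\sqrt{MG}}\sum_{i\in\cG}z_i
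\ge\beta\sqrt{G/M}\;\bar\theta^t.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
Condition on the history before $S_t$ is drawn, so that $g_0$, $g$ and the $g_i$
are fixed. The hypothesis on $k$ implies $k\ge4$. By Lemmas~\ref{lem:inner}
and~\ref{lem:lift}, the inequalities
\[
\ip{S_tg_0}{S_tg}\ge\ip{g_0}{g}-\e\|g_0\|\|g\|,\qquad
\sum_{i\in\cG}\|S_t^\top S_tg_i\|^2\le(1+\e)\rho\sum_{i\in\cG}\|g_i\|^2
\]
both hold, except with probability at most $4e^{-\e^2k/64}\le\delta/T$. Averaging
over histories and taking a union bound, they hold in all $T$ rounds with
probability at least $1-\delta$. We work on this event.

Since $2\e\|g_0\|\|g\|\le\|g_0\|^2+\e^2\|g\|^2$, Assumption~\ref{as:ref} gives
\[
2\ip{g_0}{g}-2\e\|g_0\|\|g\|\ge(1-\e^2)\|g\|^2-\|g_0-g\|^2\ge d\|g\|^2-\eta_0.
\]
Assumption~\ref{as:sim} gives
\[
\frac1G\sum_{i\in\cG}\|g_i\|^2=\|g\|^2+\frac1G\sum_{i\in\cG}\|g_i-g\|^2
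\le(1+\delta_2)\|g\|^2+\delta_1.
\]
Put $\kappa=L\gamma\rho(1+\e)$ and $D=d-\kappa(1+\delta_2)$. Substituting the
last three displays into \eqref{eq:score} yields
\[
2\bar\theta^t\ge D\|\nabla f(x^t)\|^2-\eta_0-\kappa\delta_1.
\]
Lemma~\ref{lem:descent} telescopes to
$\sum_{t<T}\bar\theta^t\le\sqrt{M/G}\,\Delta_0/(\gamma\beta)$. Therefore
\begin{equation}\label{eq:general}
\frac DT\sum_{t=0}^{T-1}\|\nabla f(x^t)\|^2
\le\sqrt{\frac MG}\,\frac{2\Delta_0}{\gamma\beta T}+\eta_0+\kappa\delta_1.
\end{equation}
The stepsize condition says that $D\ge d/2$, and \eqref{eq:main} follows.
\end{proof}

The upper bound on $\gamma$ was used only in the last line. Hence
\eqref{eq:general} also implies the variant in the appendix of \citep{sab2026},
which allows every stepsize with $D>0$.

\end{document}
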